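# Min–Max of Randomized Blocks: Confidence Boosting for Arbitrary Estimators and Optimal Estimation of U-Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The median trick reduces the failure probability of any estimator to $\delta$, at the price of running it on blocks of only $n/\log(1/\delta)$ observations. We study a replacement in which every block holds a constant fraction of the data. One draws random blocks, evaluates the estimator on their pairwise intersections, and returns the min–max of the resulting table. We prove that, with probability $1-\delta$, the error is at most a quantile of the error obtained by subsampling a *fixed, typical* sample. This holds for every estimator and every distribution, and it tolerates outliers. Two optimality results follow. For an arbitrary functional, the boosted plug-in estimator pays for confidence no more than the best estimator pays over any moment class. For an arbitrary class of integrable kernels of any degree, the boosted $U$-statistic estimates all the means simultaneously, at a rate matched by a local lower bound. This answers a question of Joly and Lugosi. It also shows that the separation between complexity and confidence known for ordinary means is impossible for pairwise means.

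## 1. Introduction

The Median-of-Means (MoM) principle of Nemirovsky & Yudin (1983) applies to any estimator with values in a metric space (see also Hsu & Sabato, 2016). The data are cut into about $t=\log(1/\delta)$ blocks, and the block estimates are combined by a majority vote. The guarantee obtained is the accuracy of the estimator on $n/t$ observations, which is often far from optimal. For a mean in $\mathbb R^d$ with identity covariance it is $\sqrt{dt/n}$, whereas $\sqrt{(d+t)/n}$ is attainable (Lugosi & Mendelson, 2019a). Such improvements extend to general norms and function classes (Lugosi & Mendelson, 2019b; Minsker, 2025), but their proofs use the linearity of the mean.

Pairwise means, which measure risk in ranking, clustering and metric learning, are the simplest nonlinear case. Joly & Lugosi (2016) analysed medians of $U$-statistics for a single kernel, and asked for a theory covering infinite classes of kernels without a union bound. Laforgue, Clémençon & Bertail (2019) showed that the blocks may be drawn at random, and proposed a tournament for pairwise learning under a norm equivalence assumption. Minsker & Wei (2020) treated matrix-valued kernels by truncation, and Hieu & Ledent (2026) studied medians of incomplete $U$-statistics.

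Random blocks bring a second source of randomness, and this source has light tails whatever the data are. The present article shows that *it is the only source that has to be controlled with high probability*. For a real-valued estimator $T$ and random blocks $A_1,\dots,A_K$, each containing about half of the sample, consider

$$
\hat\theta=\min_{i}\ \max_{j\ne i}\ T(X_{A_i\cap A_j}).\tag{1}
$$

Suppose that, for a constant proportion of samples, $T$ is accurate on all but a fraction $\delta^C$ of the subsamples. Then $\hat\theta$ is just as accurate with probability $1-\delta$ (Theorem 1). Nothing is assumed about the other samples.

We then show that this reduction gives optimal confidence costs for plug-in estimators (Theorem 2). For $U$-processes it gives an explicit rate under a first moment assumption only (Theorem 3), together with a matching local lower bound (Theorem 4).

Section 2 collects the background and Section 3 states the results. All proofs are given after the conclusion.

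## 2. Background – Preliminaries

We write $[n]=\{1,\dots,n\}$ and $X_B=(X_l)_{l\in B}$, and $P_B$ denotes the empirical measure of $X_B$. The letters $C,c$ stand for positive absolute constants, and $C_m,c_m$ for constants depending only on the degree $m$. Their values may change from line to line. The symbol $\asymp$ means equality up to such constants. All maps are assumed measurable.

### 2.1. Randomized Blocks

Laforgue et al. (2019) analyse medians of randomized means through the probability, conditional on the sample, that a random block gives a bad estimate. For blocks of size $B$, this probability is a $U$-statistic of degree $B$. Hoeffding's inequality controls it with confidence $1-e^{-cn/B}$, which leads to blocks of size about $n/t$. We use the same conditional probability, but for blocks of linear size, where it need not concentrate.

**Random signs.** Choosing a random half of the sample amounts to drawing independent uniform signs $\epsilon_l$. For a function $F$ of the signs with values in a normed space, put $\|F\|_t=(\mathbb E_\epsilon\|F\|^t)^{1/t}$. *This average is over the signs only.* Let

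$$D_t=\Big\{x:\ \max_l|x_l|\le1,\ \sum_l x_l^2\le t\Big\}.$$

We use two classical facts, both valid for $t\ge1$. First, for any vectors $v_l$ (Dilworth & Montgomery-Smith, 1993),

$$
\Big\|\sum_l\epsilon_lv_l\Big\|_t\asymp \mathbb E\Big\|\sum_l\epsilon_lv_l\Big\|+\sup_{x\in D_t}\Big\|\sum_l x_lv_l\Big\|.\tag{2}
$$

Second, if $F$ is a polynomial of degree at most $m$ (de la Peña & Giné, 1999, Section 3.2),

$$
\|F\|_{2t}\le C_m\|F\|_t.\tag{3}
$$

### 2.2. $U$-Statistics and $U$-Processes

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathcal X$. Let $\mathcal H$ be a countable class of symmetric kernels $h:\mathcal X^m\to\mathbb R$ with $\mathbb E\sup_{h}|h(X_1,\dots,X_m)|<\infty$. The targets are the means $\theta_P(h)=P^{\otimes m}h$. For quantities indexed by $h$, we write $\|\cdot\|=\sup_{h\in\mathcal H}|\cdot|$.

The $U$-statistic $U_B(h)$ is the average of $h$ over the $m$-tuples of distinct indices in $B$. We set it to zero if $|B|<m$, and write $U_n=U_{[n]}$. Its Hoeffding decomposition is

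$$
U_B(h)-\theta_P(h)=\sum_{k=1}^m\binom mkU_B(h_k),\tag{4}
$$

where $h_k(x_1,\dots,x_k)=(\delta_{x_1}-P)\otimes\dots\otimes(\delta_{x_k}-P)\otimes P^{\otimes(m-k)}h$. Each $h_k$ is *canonical*, meaning centered in each argument. The usual measures of the complexity of $\mathcal H$ are

$$R_k=\mathbb E\|U_n(h_k)\|.$$

## 3. Theoretical Results

### 3.1. Min–Max of Randomized Blocks

A *base estimator* $T$ assigns to every subsample a value in some space $\Theta$, possibly using auxiliary randomness. Fix $p\in(0,1)$. A *random block* contains each index independently with probability $p$.

**The procedure.** An adversary who has seen the sample $X$ may replace up to $n_o$ observations, which gives $\tilde X$. We then draw independent random blocks $A_1,\dots,A_K$ and compute the symmetric table

$$T_{ij}=T_{ji}=T(\tilde X_{A_i\cap A_j}),\qquad i\neq j.$$

Let $G\subset\Theta$ be a set of acceptable values, unknown to the statistician. For $A\subset[n]$ and a random block $A'$, define

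$$\phi(A,X)=\mathbb P\{T(X_{A\cap A'})\notin G\mid X\}.$$

This is the failure probability under subsampling when the clean data are frozen.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent, let $\eta,\delta\in(0,1)$, and put $\kappa=(1+p^2)/(1-p)^2$. Take $K\ge\kappa^{n_o}\big(3/(\eta\delta)\big)^{\kappa+1}$. Assume that, for a random block $A$,*

$$
\mathbb P\{\phi(A,X)\le K^{-4}\}\ge\eta.\tag{5}
$$

*Then, with probability at least $1-\delta$, some row of the table lies entirely in $G$. On this event the following hold.*

*(a) If $\Theta=\mathbb R^{\mathcal H}$ and $G$ is a product of intervals, then $\hat\theta=\min_i\max_{j\ne i}T_{ij}$, computed coordinate by coordinate, belongs to $G$.*

*(b) If $\Theta$ is a metric space and $G$ is the closed ball of radius $r$ about $\theta$, then any entry $\hat\theta$ of a row of smallest diameter satisfies $d(\hat\theta,\theta)\le3r$.*

Each entry of the table uses about $p^2n$ observations, whatever $\delta$ is, and $p$ may be close to one. The proportion $\eta$ of favourable samples may be as small as $\delta$ without changing the order of $\log K$.

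**Remark 1** (Necessity of the hypothesis). If $T(X_{A\cap A'})$ fails with unconditional probability at most $K^{-4}/2$, then (5) holds with $\eta=1/2$ by Markov's inequality. Thus, in any i.i.d. model, estimating with high confidence and finding an estimator that satisfies (5) are equivalent problems. The equivalence is up to constant factors in $n$ and $\log(1/\delta)$, for $n\ge C\log K$ and $p=1/2$.

**Remark 2** (Sources of the argument). Intersecting two stable subsets is the idea behind resilience (Steinhardt, Charikar & Valiant, 2018). The selection rule in (b) adapts that of Nemirovsky & Yudin (1983). The new ingredient is Lemma 1 below, a reverse hypercontractive inequality for *deleting* observations. The inequalities of Borell (1982) and Mossel, Oleszkiewicz & Sen (2013), whose tensorization argument we follow, concern *resampling* observations from their law, which a statistician cannot do.

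From now on we fix

$$
p=\tfrac12,\qquad\eta=\tfrac14,\qquad K=\lceil5^{n_o}(12/\delta)^6\rceil,\qquad t=1+n_o+\log(1/\delta),\tag{6}
$$

so that $\log K\le16t$. For $n_o=0$, the number of calls to $T$ is polynomial in $1/\delta$ and does not depend on $n$ or on the dimension. A polynomial number of calls is unavoidable.

**Proposition 1.** *Let $n_o=0$ and $n\ge Ct$. Consider a procedure that sees the data only through at most $M$ adaptively chosen values $T(X_B)$. Suppose that it returns $\theta$ with probability at least $1-\delta$ for every real-valued $T$ and every $P$ satisfying (5) with $G=\{\theta\}$. Then $M\ge c\,\delta^{-c}$.*

### 3.2. Min–Max of Randomized Plug-in Estimators

Let $Q\mapsto\theta(Q)$ be any functional with values in a metric space, defined at $P$ and at finitely supported measures. Put $L=\lfloor n/8\rfloor$. As base estimator take $T(X_B)=\theta(P_{B'})$, where $B'$ is a uniformly random $L$-element subset of $B$. Its value is arbitrary if $|B|<L$.

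The next result compares the boosted plug-in estimator with an arbitrary competitor, which the procedure does not need to know.

**Theorem 2.** *Let $n\ge Ct$. Suppose that the numbers $e,b$ and the set $\mathcal Q$ of distributions satisfy:*

1. *$d(\theta(P_{[L]}),\theta(P))\le e$ with probability at least $7/8$;*
2. *some estimator based on $\lfloor n/200\rfloor$ observations has error at most $b$ with probability at least $1-K^{-4}/8$, under every $Q\in\mathcal Q$;*
3. *with probability at least $3/4$, $P_B\in\mathcal Q$ for all $B\subset[n]$ of size $L$.*

*Then the estimator of Theorem 1(b) satisfies $d(\hat\theta,\theta(P))\le3e+6b$ with probability at least $1-\delta$.*

By Markov's inequality, the third condition holds for $\mathcal Q=\{Q:Q\psi\le36P\psi\}$, whatever the function $\psi\ge0$. Hence one procedure attains, for all moment conditions at once, the minimax error at confidence $1-e^{-Ct}$, up to constants in the sample size and the moment bound. The only additional term is the error of the plain plug-in estimator at *constant* confidence.

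### 3.3. Min–Max of Randomized $U$-Statistics

In the setting of Section 2.2, define

$$\hat\theta(h)=\min_i\max_{j\ne i}U_{A_i\cap A_j}(h),$$

computed from $\tilde X$. This estimator depends neither on the class $\mathcal H$ nor on any scale parameter.

Its error involves the perturbations $(1+u)P$ of $P$ that cannot be ruled out at the required confidence, namely those with $u$ in

$$\mathcal U=\{u:\mathcal X\to[-1,1]\ :\ Pu=0,\ Pu^2\le t/n\}.$$

Let $h_k[u_1,\dots,u_j]$ be the kernel of degree $k-j$ obtained by integrating the first $j$ arguments of $h_k$ against $u_1P,\dots,u_jP$. Set

$$
M_{k,j}=\mathbb E\sup_{u_1,\dots,u_j\in\mathcal U}\big\|U_n(h_k[u_1,\dots,u_j])\big\|,\qquad
\Gamma_t(P,\mathcal H)=\sum_{k=1}^m\sum_{j=0}^kM_{k,j}.
$$

A $U$-statistic of degree zero is understood to be a constant. Thus $M_{k,0}=R_k$ is a pure complexity term, $M_{k,k}$ is a pure confidence term, and the other terms mix the two.

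**Theorem 3.** *If $n\ge C_mt$, then with probability at least $1-\delta$,*

$$\sup_{h\in\mathcal H}|\hat\theta(h)-\theta_P(h)|\le C_m\,\Gamma_t(P,\mathcal H).$$

No variance is needed. To make the rate explicit, consider the local modulus

$$\omega_t=\sup_{u\in\mathcal U}\|\theta_{(1+u)P}-\theta_P\|.$$

By Le Cam's two-point argument, an error of this order cannot be avoided at both $P$ and its perturbations. For one real mean, Dang, Lee, Song & Valiant (2023) use perturbations of this kind to define instance optimality.

**Proposition 2.** *If $n\ge C_mt$, then*

$$
\Gamma_t\le C_m\min\Big\{\omega_t+\sum_{k=1}^mt^{(k-1)/2}R_k,\ \ \mathbb E\|U_{\lfloor n/t\rfloor}-\theta_P\|\Big\}.
$$

The second bound is the expected error on a single MoM block. So, up to constants, Theorem 3 contains the estimation bounds of Joly & Lugosi (2016) and Laforgue et al. (2019). For $m=1$, the first bound contains that of Lugosi & Mendelson (2019b).

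**Pairwise means.** Let $m=2$ and assume finite variances. Put $\sigma_k^2=\sup_h\mathrm{Var}(h_k)$. Let $\lambda\le\sigma_2$ be the supremum over $h$ of the norm of $h_2$ as an integral operator on $L_2(P)$. Then the error is at most

$$
C\Big(R_1+\sigma_1\sqrt{\frac tn}+\sqrt t\,R_2+\lambda\frac tn\Big).\tag{7}
$$

For a kernel with values in a separable Hilbert space, $R_1\le(\mathbb E\|h_1\|^2/n)^{1/2}$ and $R_2\le2(\mathbb E\|h_2\|^2)^{1/2}/n$. Even for a single real kernel, (7) improves the term $\sigma_2t/n$ of Laforgue et al. to $(\sigma_2\sqrt t+\lambda t)/n$.

**Optimality.** A lower bound cannot hold at $P$ alone, since a constant estimator is exact there. We prove one at the empirical measures of $P$. Let $N=2mn$, and let $X_l^+,X_l^-$, $l\le N$, be i.i.d. with law $P$. For $\epsilon\in\{\pm\}^N$, put

$$Q_\epsilon=\frac1N\sum_{l\le N}\delta_{X_l^{\epsilon_l}}.$$

**Theorem 4.** *Assume that the kernels vanish whenever two arguments coincide, and let $n\ge m$ and $t\ge1$. Suppose that an estimator $\tilde\theta$ and a function $b$ satisfy*

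$$Q^{\otimes n}\{\|\tilde\theta-\theta_Q\|>b(Q)\}\le e^{-C_mt}$$

*for every finitely supported $Q$. Then, for every $P$,*

$$\Gamma_t(P,\mathcal H)\le C_m\,\mathbb E\,\|b(Q_\epsilon)\|_t.$$

The condition on the diagonals holds for dissimilarities and for the ranking loss. When $P$ has no atoms, imposing it changes neither $\theta_P$ nor $\Gamma_t$. Moreover, $\Gamma_{st}\le s^{m/2}\Gamma_t$ for $s\ge1$, so the constant in the exponent costs only a constant factor.

For example, let $b(Q)$ be a sum of terms $(Q^{\otimes q}\psi)^{1/s}$, with $s\ge1$ and with $\psi\ge0$ vanishing on the diagonals. Every $Q_\epsilon$ is at most twice the empirical measure of the $2N$ points, so $\mathbb E\|b(Q_\epsilon)\|_t\le2^qb(P)$. *Any moment guarantee of this form that some estimator attains is therefore attained by $\hat\theta$*, up to constants.

For ordinary means, the error is the expected error plus the deviation of a single coordinate. One might expect the same for pairwise means, with $R_2+\sigma_2t/n$ in place of the last two terms of (7). No estimator achieves this.

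**Proposition 3.** *For $2\le t\le n$, there are a class $\mathcal H$ of kernels of degree two, a family of distributions and a number $\rho>0$ with the following properties. Under each distribution, $h_1=0$ for all $h$, and $R_2+\sigma_2t/n\le\rho$. Yet every estimator has, under one of these distributions, error at least $c\sqrt t\,\rho$ with probability greater than $e^{-t}$.*

The factor $\sqrt t$ in front of $R_2$ in (7) is thus exact.

### 3.4. Application to Pairwise Learning

Let $(\ell_f)_{f\in\mathcal F}$ be a countable family of losses of degree $m$ with an integrable envelope. Let $f^*$ minimize the risk $\theta_P(\ell_f)$, and write $\mathcal E(f)=\theta_P(\ell_f-\ell_{f^*})$. We use the min–max form of tournaments (Lugosi & Mendelson, 2020; Lecué & Lerasle, 2020): let $\hat f$ minimize $\sup_g\hat\theta(\ell_f-\ell_g)$ up to a tolerance $\gamma$. For $r>0$, set

$$\mathcal H_r=\Big\{\pm\frac{\ell_f-\ell_{f^*}}{r+\mathcal E(f)}:\ f\in\mathcal F\Big\}.$$

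**Corollary 1.** *If $n\ge C_mt$ and $\Gamma_t(P,\mathcal H_r)\le c_m$, then $\mathcal E(\hat f)\le2r+2\gamma$ with probability at least $1-\delta$.*

This requires no boundedness, convexity or norm equivalence. For instance, let $m=2$ and assume the variance condition $\mathrm{Var}((\ell_f-\ell_{f^*})_1)\le v\,\mathcal E(f)$ of Clémençon, Lugosi & Vayatis (2008). By (7), one may take

$$r=r^*+C\big(\sqrt t\,R_2+(v+\lambda)t/n\big).$$

Here $r^*$ is any radius with $R_1(\mathcal H_{r^*})\le c$, and $R_2,\lambda$ refer to the class of excess losses.

### 3.5. Discussion

The procedure is more expensive than a median. Its cost is polynomial in $1/\delta$ and exponential in $n_o$, and we have not optimized the exponents. Proposition 1 shows that a cost polynomial in $\log(1/\delta)$ must exploit the structure of the base estimator. Like MoM, the procedure depends on $\delta$. Finally, Theorem 4 concerns estimators that remain accurate at finitely supported distributions. It does not exclude faster rates in models that impose, for instance, a smooth density.

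## 4. Conclusion

To obtain high confidence, it is enough to control an estimator under random subsampling of a fixed typical sample. The min–max over intersections of random blocks converts such control into a guarantee over the draw of the data. Heavy-tailed estimation is thereby reduced to concentration on the discrete cube. For $U$-processes, this reduction yields the rate $\Gamma_t$ for every class and every degree, and this rate is optimal in the sense of Theorem 4.

## Technical Proofs

### Proof of Theorem 1

**Lemma 1.** *Let $f(A,x)$ be bounded and bounded away from zero, and let it depend on $x$ only through $x_A$. Assume that $(1-p)f(A\cup\{l\},x)\le f(A,x)$ for all $l\notin A$. With $a=1/\kappa$, independent $X_1,\dots,X_n$ and a random block $A$,*

$$\mathbb E_X\Big[\big(\mathbb E_Af(A,X)\big)^{-a}\Big]\le\frac1{\mathbb E f(A,X)^a}.$$

*Proof.* First let $n=1$. By homogeneity we may assume $f(\emptyset)=1$. Then $Y=f(\{1\},X_1)$ lies in $(0,1/(1-p)]$. Consider $\Psi(z)=(1-p+pz^{1/a})^{-a}$. With $y=z^{1/a}$,

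$$-\Psi'(z)=p\,y^{1-a}(1-p+py)^{-1-a}.$$

This expression increases in $y$ as long as $2apy\le(1-a)(1-p)$. For $a=(1-p)^2/(1+p^2)$, that condition is exactly $y\le1/(1-p)$. So $\Psi$ is concave on the range of $Y^a$. Put $z=\mathbb EY^a$. Jensen's inequality, followed by the concavity of $s\mapsto s^a$, gives

$$\mathbb E(1-p+pY)^{-a}\le(1-p+pz^{1/a})^{-a}\le(1-p+pz)^{-1}.$$

This is the claim for $n=1$.

For the induction step, fix $X_n=x_n$. For $A\subset[n-1]$, write $f_0=f(A,\cdot)$ and $f_1=f(A\cup\{n\},\cdot)$. The function $(1-p)f_0+pf_1$ satisfies the hypotheses in dimension $n-1$. Let $|g|_a=(\mathbb Eg^a)^{1/a}$, where the average is over the first $n-1$ observations and their inclusion indicators. The induction hypothesis and the reverse Minkowski inequality, valid because $a\le1$, give

$$
\mathbb E_{X_1,\dots,X_{n-1}}(\mathbb E_Af)^{-a}\le|(1-p)f_0+pf_1|_a^{-a}\le\big((1-p)|f_0|_a+p|f_1|_a\big)^{-a}.
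$$

Here $|f_0|_a$ does not depend on $x_n$, and $(1-p)|f_1|_a\le|f_0|_a$. By the case $n=1$, the expectation of the right side over $X_n$ is at most

$$\big((1-p)|f_0|_a^a+p\,\mathbb E|f_1|_a^a\big)^{-1}=(\mathbb Ef^a)^{-1}.\qquad\square$$

**Most samples contain enough stable blocks.** Let $\beta=K^{-4}$ and $f=\min(1,\beta/\phi)\in[\beta,1]$. A random block misses a given index with probability $1-p$, so

$$\phi(A\cup\{l\},x)\ge(1-p)\,\phi(A,x).$$

Hence Lemma 1 applies to $f$. By (5), $\mathbb Ef^a\ge\eta$. Markov's inequality then shows that, with probability at least $1-\delta/3$,

$$\mathbb E_Af(A,X)\ge(\eta\delta/3)^\kappa.$$

Fix such a sample, and let $O$ be the set of corrupted indices. For $A$ disjoint from $O$ and $S\subset O$, we have $f(A\cup S)\le(1-p)^{-|S|}f(A)$. Summing over $S$ with the Bernoulli weights gives

$$\mathbb E_Af\le\Big(1+\frac p{(1-p)^2}\Big)^{|O|}\mathbb E_A\big[f\,\mathbb I\{A\cap O=\emptyset\}\big].$$

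The base of this power is at most $\kappa$. So the last expectation is at least $2\alpha$, where $\alpha=\frac12\kappa^{-n_o}(\eta\delta/3)^\kappa$. Since $f\le1$, the family

$$\mathcal A=\{A:\ A\cap O=\emptyset,\ f(A,X)\ge\alpha\}$$

has probability at least $\alpha$. Its members satisfy $\phi\le\beta/\alpha$.

**One row is good.** We have $K\alpha\ge3/(2\delta)\ge\max\{1,\log(3/\delta)\}$. So some $A_i$ belongs to $\mathcal A$, except with probability $e^{-K\alpha}\le\delta/3$.

If $A_i\in\mathcal A$, row $i$ uses only clean data, and each of its entries leaves $G$ with conditional probability at most $\beta/\alpha$. The probability that this happens for some pair $(i,j)$ with $A_i\in\mathcal A$ is at most $K^2\beta/\alpha\le1/K\le\delta/3$. This proves the first assertion.

**Reading the table.** Let row $i^*$ lie in $G$. By symmetry, every other row $i$ contains its entry $T_{ii^*}$.

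In case (a), in each coordinate, every row maximum is therefore at least the minimum of row $i^*$. The smallest row maximum is at most the maximum of row $i^*$. Hence $\hat\theta\in G$.

In case (b), the selected row has diameter at most $2r$ and contains a point of $G$. ∎

In the remaining proofs $p=1/2$. We repeatedly use two consequences of Hoeffding's inequality:

$$
\mathbb P\{|A|<3n/8\}\le e^{-n/32},\qquad
\mathbb P\{|A\cap A'|<n/8\mid A\}\le e^{-n/48}\ \text{ if }|A|\ge3n/8.\tag{8}
$$

### Proof of Proposition 1

Put $s=2\log(2M)$. If $32s>n$, the claim follows from $n\ge Ct$. Otherwise let $P$ and $Q$ be the Bernoulli laws with parameters $s/n$ and $32s/n$. For $\theta=\pm1$, let $T(X_B)=\theta$ if $|B|\ge n/8$ and $\sum_{l\in B}X_l\le2s$, and let $T(X_B)=0$ otherwise.

Under $P$, we have $\sum_{l\in A}X_l\le2s$ with probability at least $3/4$. Together with (8), this gives (5).

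Let $E$ be the event that all the answers are zero. It does not depend on $\theta$. Under $Q$, Chernoff's bound shows that a fixed block gives a nonzero answer with probability at most $e^{-s/2}$. A union bound over the queries made along the all-zero transcript gives $Q^{\otimes n}(E)\ge1/2$.

Since $\chi^2(Q\|P)\le1000s/n$, the Cauchy–Schwarz inequality gives $P^{\otimes n}(E)\ge e^{-1000s}/4$. On $E$, the output is wrong for at least one value of $\theta$. Therefore $\delta\ge(2M)^{-2000}/8$. ∎

### Proof of Theorem 2

With probability at least $1/4$, the pair $(X,A)$ has the following three properties:

- $|A|\ge3n/8$;
- $P_B\in\mathcal Q$ for all $B$ of size $L$;
- $d(\theta(P_B),\theta(P))\le e$ for at least half of the $L$-element subsets $B$ of $A$.

This follows from (8), the third hypothesis, and Markov's inequality applied to the first hypothesis. Fix such a pair.

Let $B_1,B_2$ be independent uniform $L$-element subsets of $A$, and put $n'=\lfloor n/200\rfloor$. The size of $B_1\cap B_2$ is hypergeometric with mean at least $n/81$. By Chernoff's bound, it is at least $n'$ except with probability $e^{-n/648}$.

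We now couple samples from $P_{B_1}$ and $P_{B_2}$. List $B_1\cap B_2$ in random order. For $r=1,2$, append the rest of $B_r$ in random order, which gives a bijection $\pi_r:[L]\to B_r$. By symmetry, $\pi_r$ is uniform given $B_r$.

Independently, draw $n'$ uniform elements of $[L]$. Rename their distinct values $1,2,\dots$ in order of first appearance, and call the resulting sequence $J_1,\dots,J_{n'}$. Given $B_r$, the variables $X_{\pi_r(J_1)},\dots,X_{\pi_r(J_{n'})}$ are i.i.d. with law $P_{B_r}$. The two samples coincide when $|B_1\cap B_2|\ge n'$.

Run the competing estimator on both samples, with the same internal randomness. The triangle inequality gives

$$\mathbb P\{d(\theta(P_{B_1}),\theta(P_{B_2}))>2b\}\le K^{-4}/4+e^{-n/648}.$$

By independence and the third property, the left side is at least

$$\tfrac12\,\mathbb P\{d(\theta(P_{B_1}),\theta(P))>e+2b\}.$$

Given that $|A\cap A'|\ge L$, the subset used by $T$ has the law of $B_1$. Taking for $G$ the ball of radius $e+2b$ about $\theta(P)$, we obtain

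$$\phi(A,X)\le K^{-4}/2+2e^{-n/648}+e^{-n/48}\le K^{-4}.$$

Theorem 1(b) concludes the proof. ∎

### Auxiliary Results on Randomized $U$-Statistics

By monotone convergence, it is enough to prove the moment inequalities below for finite $\mathcal H$. Write $S_ng=n^{-1}\sum_{l\le n}\epsilon_lg(X_l)$. The first lemma combines (2) with the truncation and contraction argument customary for uniform MoM bounds.

**Lemma 2.** *Let $g$ be a centered integrable function with values in a separable Banach space, and let $w(g)=\sup_{u\in\mathcal U}\|P(ug)\|$. Then*

$$\mathbb E\|S_ng\|_t\asymp\mathbb E\|S_ng\|+w(g),\tag{9}$$

*and, for every integer $n'\ge1$,*

$$w(g)\le\sqrt{2(1+tn'/n)}\ \mathbb E\|S_{n'}g\|.\tag{10}$$

*Proof.* Let $\varphi$ range over the dual unit ball, and put

$$V_{n',\tau}=\sup_{x\in D_\tau}\Big\|\frac1{n'}\sum_{l\le n'}x_lg(X_l)\Big\|.$$

If $|u|\le1$, then $u-Pu$ divided by $2\max\{1,(nPu^2/t)^{1/2}\}$ belongs to $\mathcal U$. Hence $\|P(ug)\|\le2w+\mu Pu^2$, where $w=w(g)$ and $\mu=2wn/t$.

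Consider the 1-Lipschitz function $\psi(z)=\max_{|x|\le1}(xz-\mu x^2)$. Taking for $u$ the pointwise maximizer shows that $P\psi(\varphi(g))\le2w$. Moreover,

$$V_{n,t}\le\frac{\mu t}n+\sup_\varphi\frac1n\sum_l\psi(\varphi(g(X_l))).$$

Symmetrization and contraction give $\mathbb EV_{n,t}\le4w+2\mathbb E\|S_ng\|$. With (2), this proves the upper bound in (9).

Conversely, fix $u\in\mathcal U$, $\varphi$ and $\tau\ge1$. Set

$$x_l=|u(X_l)|\,\mathrm{sign}\big(\varphi(g(X_l))\big)\Big(1+\tau^{-1}\sum_{l'\ne l}u(X_{l'})^2\Big)^{-1/2}.$$

Since $u^2\le1\le\tau$, we have $x\in D_\tau$. The last factor is independent of $X_l$, so Jensen's inequality gives

$$\mathbb EV_{n',\tau}\ge\Big(1+\frac{tn'}{n\tau}\Big)^{-1/2}P|u\,\varphi(g)|.$$

The choice $(n',\tau)=(n,t)$, together with (2), proves the lower bound in (9). The choice $\tau=1$ proves (10), because $V_{n',1}\le\sqrt2\,\mathbb E_\epsilon\|S_{n'}g\|$ by Khintchine's inequality. □

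Let $S_n^r$ denote the operator $S_n$ acting on the $r$-th argument of a kernel, with its own independent sample and signs. We recall two standard facts (see de la Peña & Giné, 1999, Chapter 3) and indicate their proofs.

**Decoupling.** For a canonical symmetric kernel $g$ of degree $k\le m$ with values in a Banach space,

$$\mathbb E\|U_n(g)\|\asymp\Delta(n):=\mathbb E\|S_n^1\cdots S_n^kg\|.\tag{11}$$

Indeed, by Jensen's inequality, $\Delta(n)$ is nonincreasing and $n^k\Delta(n)$ is nondecreasing. Take disjoint sets $I_1,\dots,I_k\subset[n]$ of size $\lfloor n/k\rfloor$. By symmetrization, the average of $g$ over $I_1\times\dots\times I_k$ has expected norm $\asymp\Delta(n)$. Averaging it over permutations of the indices gives $U_n(g)$. Conversely, it is recovered from $U_n(g)$, up to a factor $\asymp1$, by applying $\prod_r(\mathrm{Id}-\mathbb E_{X_{I_r}})$.

**Projection.** Let $F=\sum_{k\le m}F_k$ be the Hoeffding expansion of a function of independent variables, with terms grouped by degree. Let $\nu$ be a norm that does not increase when variables are integrated out. Then

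$$\nu(F_k)\le C_m\nu(F).\tag{12}$$

To see this, integrate out each variable independently with probability $1-s$ and average over these choices. This gives $\nu(\sum_ks^kF_k)\le\nu(F)$ for all $s\in[0,1]$. Lagrange interpolation then bounds the coefficients.

**Lemma 3.** *Let $\rho_k=\mathbb E\|S_n^1\cdots S_n^kh_k\|_t$. Then $\rho_k\asymp\sum_{j=0}^kM_{k,j}$.*

*Proof.* For $J\subset[k]$, integrate each argument $r\in J$ of $h_k$ against $u_rP$, and apply $S_n^r$ to each of the other arguments. Let $\widetilde M_J$ be the expectation of the supremum of the absolute value of the result, over $h$ and over $u_r\in\mathcal U$. Including these suprema in the norm, (11) gives $\widetilde M_J\asymp M_{k,|J|}$.

For the upper bound, fix the samples numbered $2,\dots,k$. Apply (9) to the first argument, using as norm the $L_t$ norm in the remaining signs. This produces two terms.

- In the first term, the first family of signs is averaged outside the $L_t$ norm. We condition on it and on the first sample.
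- The second term contains a supremum over $u_1$. We move it inside the $L_t$ norm, which can only increase the term, and include it in the norm $\|\cdot\|$.

Both terms now have the original form, with one argument fewer and with a kernel that is still canonical. After $k$ steps, $\rho_k\le C^k\sum_J\widetilde M_J$.

For the lower bound, fix $J$. By Jensen's inequality, we may average the signs with $r\notin J$ outside the $L_t$ norm. Condition on these signs and on their samples. Apply the lower bound in (9) successively to the arguments in $J$. Each time, move the supremum over $u_r$ outside the expectation over the remaining samples indexed by $J$, which can only decrease the expression. This gives $\rho_k\ge c^k\widetilde M_J$. □

### Proof of Theorem 3

Let $Z_k$ be the sum of $h_k$ over the $k$-tuples of distinct indices in $A\cap A'$. We claim that, for every fixed $A$,

$$\mathbb E_X\big(\mathbb E_{A'}\|Z_k\|^t\big)^{1/t}\le(2kn)^k\rho_k.\tag{13}$$

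Colour the indices independently and uniformly with $k$ colours. Then $Z_k$ is $k^k$ times the expectation, over colourings, of the sum restricted to tuples whose $r$-th index has colour $r$. By convexity, we may fix the colouring.

The $k$ arguments now use disjoint samples. Symmetrize each of them in the space $L_t(A')$, which inserts signs at a total cost of $2^k$. By Jensen's inequality, the average over the signs may be moved inside the $L_t$ norm. Finally, for fixed $A'$, complete each of the $k$ samples to size $n$. Adding terms with independent signs can only increase the $L_t$ norm. This proves (13).

By Lemma 3, Markov's inequality and (8), with probability at least $1/4$ we have $|A|\ge3n/8$ and

$$\big(\mathbb E_{A'}Z^t\big)^{1/t}\le C_m\Gamma_t,\qquad\text{where }Z=\sum_kn^{-k}\|Z_k\|.$$

Fix such a pair $(X,A)$. Except with conditional probability $K^{-4}/2+e^{-n/48}\le K^{-4}$, we have both $Z\le(2K^4)^{1/t}C_m\Gamma_t$ and $|A\cap A'|\ge n/8$.

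Since $\log K\le16t$, the factor $(2K^4)^{1/t}$ is bounded. Then (4) gives $\|U_{A\cap A'}-\theta_P\|\le C_m\Gamma_t$. So (5) holds for the corresponding product of intervals, and Theorem 1(a) applies. ∎

### Proof of Proposition 2

Apply (10) with $n'=n$ to each argument in $J$, and use (11). This gives $M_{k,j}\le C_mt^{j/2}R_k$, which handles all terms with $j\le k-1$.

For $j=k$, note that for $u\in\mathcal U$ and $s\in[0,1]$,

$$\theta_{(1+su)P}(h)-\theta_P(h)=\sum_{k=1}^m\binom mks^kh_k[u,\dots,u].$$

Interpolation gives $\|h_k[u,\dots,u]\|\le C_m\omega_t$. Since $\mathcal U$ is convex and symmetric, polarization gives $M_{k,k}\le C_m\omega_t$. This proves the first bound.

For the second bound, apply (10) with $n'=\lfloor n/t\rfloor$ to each argument in $J$. Reduce the other sample sizes from $n$ to $n'$, which can only increase the expectation. By (11) and (12),

$$M_{k,j}\le C_m\mathbb E\|U_{n'}(h_k)\|\le C_m\mathbb E\|U_{n'}-\theta_P\|.\qquad∎$$

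### Proof of Theorem 4

Fix the points $X_l^\pm$, and let $F(\epsilon)=\theta_{Q_\epsilon}$. This is a polynomial of degree at most $m$ in the signs. Put $W=F-\mathbb E_\epsilon F$ and $r=\|W\|_t/8$.

**Every estimator errs by $r$.** Draw $\epsilon$ uniformly, and then draw a sample from $Q_\epsilon$ by choosing $n$ uniform indices. Complete these indices at random to a set $J$ of size $N/2$. The set $J$ is uniform, and $\tilde\theta$ depends on $\epsilon$ only through $\epsilon_J$.

Let $\epsilon'$ agree with $\epsilon$ on $J$ and be redrawn elsewhere, and put $Y_J=\|F(\epsilon)-F(\epsilon')\|$. The estimator takes the same value for $\epsilon$ and $\epsilon'$, so

$$\mathbb P\{\|\tilde\theta-F(\epsilon)\|\ge r\}\ge\tfrac12\,\mathbb P\{Y_J\ge2r\}.$$

Redrawing the signs on $J^c$ and then on $J$ produces an independent copy of $\epsilon$. Hence $\|Y_J\|_t+\|Y_{J^c}\|_t\ge\|W\|_t=8r$. It follows that $\|Y_J\|_t\ge4r$ for at least half of the sets $J$.

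For these sets, the Paley–Zygmund inequality applied to $Y_J^t$, together with (3), gives $\mathbb P\{Y_J\ge2r\mid J\}\ge\frac14C_m^{-2t}$. So the error is at least $r$ with probability at least $2e^{-C'_mt}$, for some constant $C'_m$.

If the constant in the hypothesis is at least $C'_m$, then $\mathbb P_\epsilon\{b(Q_\epsilon)\ge r\}\ge e^{-C'_mt}$. Therefore

$$\|b(Q_\epsilon)\|_t\ge c_m\|W\|_t.\tag{14}$$

**The size of $W$.** The norm $\nu(\cdot)=\mathbb E\|\cdot\|_t$ does not increase when points or signs are integrated out. Since the kernels vanish on the diagonals, $F$ is the $U$-statistic of the points $X_l^{\epsilon_l}$, multiplied by a factor $\asymp1$.

Regard $W$ as a function of the independent triples $(X_l^+,X_l^-,\epsilon_l)$. By (4), its Hoeffding part $W_k$ of degree $k$ is a factor $\asymp n^{-k}$ times

$$\sum_{l_1<\dots<l_k}(\mathrm{Id}-\mathbb E_\epsilon)\,h_k\big(X_{l_1}^{\epsilon_{l_1}},\dots,X_{l_k}^{\epsilon_{l_k}}\big).$$

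Take disjoint sets $I_1,\dots,I_k\subset[N]$ of size $n$, and apply $\prod_{s\le k}(\mathrm{Id}-\mathbb E_{\epsilon_{I_s}})$. This multiplies $\nu$ by at most $2^k$, and it keeps only the terms with one index in each $I_s$. Now integrate out all the points $X_l^-$. Since $h_k$ is canonical, what remains is

$$2^{-k}\sum_{l_1\in I_1,\dots,l_k\in I_k}\epsilon_{l_1}\cdots\epsilon_{l_k}\,h_k(X_{l_1}^+,\dots,X_{l_k}^+).$$

With (12), this shows $\rho_k\le C_m\nu(W_k)\le C_m\nu(W)$. Lemma 3 and (14) complete the proof. ∎

### Proof of Proposition 3

Let $d=\lceil t^2\rceil$ and $q=t/(4n)$. For $\mu\in\mathbb R^d$, an observation is a triple $(V,\zeta,W)$ defined as follows:

- $V\sim\mathcal N(\mu,I_d)$;
- $\zeta$ is independent of $V$, and equals $1-1/q$ with probability $q$ and $1$ otherwise;
- $W=(1-\zeta)\mu$.

Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le1/q$. Consider the vector-valued kernel

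$$\tfrac12(\zeta'V+W'+\zeta V'+W)=\mu+\tfrac12\big(\zeta'(V-\mu)+\zeta(V'-\mu)\big),$$

whose definition, on the left, does not involve $\mu$. Let $\mathcal H$ consist of its inner products with a countable dense set of unit vectors. The task is then to estimate $\mu$ in Euclidean norm.

The right side shows that $h_1=0$ and $\sigma_2^2\le1/(2q)$, and that $R_2^2\le d/(qn(n-1))$. Since $d\ge t^2$,

$$R_2+\sigma_2t/n\le\rho:=C\sqrt{d/(nt)}.$$

With probability $(1-q)^n\ge e^{-t/2}$, all the $\zeta_l$ equal one. On this event only the Gaussian vectors carry information about $\mu$. Under the prior $\mu\sim\mathcal N(0,I_d/n)$, the posterior is Gaussian with covariance $I_d/(2n)$. By Anderson's inequality, every estimator then has error at least $c\sqrt{d/n}$ with conditional probability at least $1/2$. Since $e^{-t/2}/2>e^{-t}$, some value of $\mu$ has the stated property. ∎

### Proof of Corollary 1

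The map $h\mapsto\hat\theta(h)$ is positively homogeneous. Apply Theorem 3 to $\mathcal H_r$, with $c_m$ small enough. With probability at least $1-\delta$, for all $f$ and both signs,

$$\big|\hat\theta(\pm(\ell_f-\ell_{f^*}))\mp\mathcal E(f)\big|\le\frac{r+\mathcal E(f)}2.$$

In particular, $\sup_g\hat\theta(\ell_{f^*}-\ell_g)\le r/2$. By the definition of $\hat f$,

$$\frac{\mathcal E(\hat f)-r}2\le\hat\theta(\ell_{\hat f}-\ell_{f^*})\le\frac r2+\gamma.\qquad∎$$
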